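# One-step M-estimators without a rate condition on the initial estimator

Claude

*Autonomous unpublished manuscript*

*Abstract:* For independent, not necessarily identically distributed observations, Linke proved that one Newton step makes an initial estimator asymptotically normal, under a condition that in regular models amounts to $n^{1/4}$-consistency. We construct an explicit randomized one-step estimator that costs one more evaluation of each derivative and has the same expansion under a strictly weaker condition. Under a second-moment assumption, the new condition is consistency alone. For an $m$-dimensional parameter and estimating functions of Hölder smoothness $s$, we determine exactly how accurate the initial estimator must be when $k$ steps and $O(n)$ evaluations are allowed. One step needs no rate if and only if $m<2s$.

## 1. Introduction

**1.1.** Suppose that a parameter $\theta\in\Theta$ is estimated from independent observations $X_1,\dots,X_n$, whose laws may differ, by means of estimating functions $M_i(t)=M_i(t,X_i)$ with $\mathbf EM_i(\theta)=0$. Put
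$$S_n(t)=\sum_{i=1}^nM_i(t),\qquad I_n=\sum_{i=1}^n\mathbf EM_i^2(\theta),\qquad J_n=\sum_{i=1}^n\mathbf EM_i'(\theta).$$
An M-estimator solves $S_n(t)=0$. Given an initial estimator $\theta_n^*$, the classical one-step estimator avoids solving this equation:
$$\theta_n^{**}=\theta_n^*+D_n,\qquad D_n=-S_n(\theta_n^*)/S_n'(\theta_n^*).\tag{1}$$
The main theorem of Linke [12, Theorem 1] states that $T_n=\theta_n^{**}$ satisfies
$$\frac{J_n}{\sqrt{I_n}}(T_n-\theta)+\frac{S_n(\theta)}{\sqrt{I_n}}\xrightarrow{p}0,\qquad\text{and hence}\qquad \frac{J_n}{\sqrt{I_n}}(T_n-\theta)\Longrightarrow\mathcal N(0,1).\tag{2}$$
Its central hypothesis, $(A_5)$ below, ties the accuracy of $\theta_n^*$ to the smoothness of the $M_i$. In regular models it asks for $n^{1/4}(\theta_n^*-\theta)\xrightarrow{p}0$. For the estimator (1) this is essentially unavoidable [12, Theorem 3].

We show that the restriction belongs to formula (1) and not to one-step estimation. Let each observation also report its derivative $M_i'$ at one random point near $\theta_n^*$. A weighted cumulative sum of these values is an unbiased estimate of the whole nonlinear part of $S_n$. The resulting estimator satisfies (2) whenever the hypotheses of [12, Theorem 1] hold. In regular models it satisfies (2) for *every* consistent $\theta_n^*$. It remains a single step, because all evaluation points are chosen before any value is seen.

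**1.2.** We recall the earlier work.

One-step estimation goes back to Fisher [5] and Le Cam [11], and for linear regression to Bickel [2]. The relation between smoothness and initial accuracy was studied in [16] for identically distributed observations and in [12, 14, 15] for general arrays.

Two methods are known for initial estimators slower than $n^{-1/4}$. One repeats the Newton step [18, 10]; after $k$ steps it tolerates an initial error $o(n^{-1/2^{k+1}})$. The other, due to Linke [13], adds higher-order corrections for identically distributed observations and a scalar parameter. It handles $n^\beta$-consistent estimators with $\beta<1/4$, the corrections depending on $\beta$. Both methods need a polynomial rate. One can also solve the estimation problem on a subsample first [21], or pass through the data sequentially [6]. These approaches rely on iteration.

Several of our tools come from other fields.

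- Estimating an increment by a derivative at a random point is used in stochastic optimization [20]. The gain from integrating noisy derivative data is known in nonparametric regression [7].
- The approximation in §4 is the multilevel Monte Carlo scheme of Heinrich and Sindambiwe [9], whose rate also changes when the smoothness equals half the dimension. In the critical case we use Monte Carlo evaluation of a weakly singular integral, as in [8].
- The closest statistical use of the multilevel idea is the one-shot distributed estimator of Sharifnassab, Salehkaleybar and Golestani [19]. They bound the order of the error, up to logarithms, for convex losses and identically distributed data. They do not obtain an expansion such as (2).
- Our lower bounds use Bakhvalov's averaging method [1]. For related bounds with few rounds of queries see [3, 17]. In particular, [17] also hides a perturbation at a random location.

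**1.3.** Section 2 contains the main result (Theorem 1) and shows that its condition is sharp (Theorem 2). Section 3 treats nonlinear regression. Section 4 deals with a multidimensional parameter and gives necessary and sufficient conditions on the initial rate (Theorems 3 and 4). All proofs are in §5.

## 2. Asymptotic properties of randomized one-step M-estimators

**2.1.** Limits are taken as $n\to\infty$. All objects, including $\theta$, may depend on $n$. The functions and suprema below are assumed measurable. The first five conditions are those of [12].

$(\mathbf A_1)$. The observations are independent, and $\Theta\subset\mathbb R$ is open.

$(\mathbf A_2)$. Almost surely, each $M_i$ is an indefinite integral of $M_i'$ on every interval in $\Theta$. Also $\mathbf EM_i(\theta)=0$, $\mathbf EM_i^2(\theta)<\infty$ and $\mathbf E|M_i'(\theta)|<\infty$.

$(\mathbf A_3)$. For large $n$, $I_n>0$ and $J_n\ne0$. Moreover,
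$$\sigma_n:=\sqrt{I_n}/|J_n|\to0,\qquad S_n'(\theta)/J_n\xrightarrow{p}1,\qquad S_n(\theta)/\sqrt{I_n}\Longrightarrow\mathcal N(0,1).$$

Put $u_n=|\theta_n^*-\theta|$ and
$$\tau_i(\delta)=\sup_{|t-\theta|\le\delta}|M_i'(t)-M_i'(\theta)|,\qquad \overline\tau_n(\delta)=\frac1{|J_n|}\sum_i\mathbf E\tau_i(\delta),$$
with $\tau_i(\delta)=\infty$ if $[\theta-\delta,\theta+\delta]\not\subset\Theta$.

$(\mathbf A_4)$. $\lim_{\delta\to0}\limsup_n\overline\tau_n(\delta)=0$.

$(\mathbf A_5)$. $\sigma_n^{-1}u_n\overline\tau_n(u_n)\xrightarrow{p}0$.

We now define the estimator. Let $g_n$ be a positive even density that does not increase on $[0,\infty)$; the standard Cauchy density will do. Draw $\xi_1,\dots,\xi_n$ from $g_n$, independently of each other and of the sample. Let $e_n$ be the sign of $D_n$, with $e_n=1$ if $D_n=0$. For $v\ge0$ put
$$R_n(v)=\frac1{S_n'(\theta_n^*)}\sum_{i:\ 0<e_n\xi_i\le v}\frac{M_i'(\theta_n^*+\xi_i)-M_i'(\theta_n^*)}{g_n(\xi_i)},$$
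omitting the terms with $\theta_n^*+\xi_i\notin\Theta$. The estimator is
$$\widehat\theta_n=\theta_n^*+e_n\inf\{v\ge0:\ v+R_n(v)\ge|D_n|\}.\tag{3}$$
Without $R_n$ this is (1). Since $R_n$ is a step function, (3) is computed by one sort and one cumulative sum.

Put $w_n(\delta)=1/g_n(2\delta)$ and
$$\tau_n^*(\delta)=\frac1{|J_n|}\sum_i\mathbf E\Big[\tau_i(\delta)\min\Big\{1,\frac{w_n(\delta)\tau_i(\delta)}{\sqrt{I_n}}\Big\}\Big].$$
We replace $(A_5)$ by the following condition.

$(\mathbf A_5^*)$. $\overline\tau_n(u_n)\xrightarrow{p}0$ and $\sigma_n^{-1}u_n\tau_n^*(u_n)\xrightarrow{p}0$.

**Theorem 1.** *Under $(A_1)$–$(A_4)$ and $(A_5^*)$, the estimator $\widehat\theta_n$ is defined with probability tending to $1$, and $T_n=\widehat\theta_n$ satisfies (2). Under $(A_1)$–$(A_4)$, condition $(A_5)$ implies $(A_5^*)$ for every choice of $g_n$.*

**Corollary 1.** *Let $(A_1)$–$(A_4)$ hold, let $g_n=g$ be fixed, and suppose that*
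$$\sum_i\mathbf E\tau_i^2(\delta_0)=O(I_n)\quad\text{for some }\delta_0>0.\tag{4}$$
*Then $T_n=\widehat\theta_n$ satisfies (2) for every consistent $\theta_n^*$.*

No second derivative or Hölder condition is assumed, and the rate of $\theta_n^*$ need not be known.

*Remark 1.* Let $g$ be fixed, $I_n\asymp n$ and $u_n\xrightarrow{p}0$. Suppose that $\sum_i\mathbf E\tau_i^p(\delta)\le Cn\delta^{\alpha p}$ for small $\delta$, where $1\le p\le2$. Since $\min\{1,x\}\le x^{p-1}$, condition $(A_5^*)$ follows from
$$n^{\beta}u_n\xrightarrow{p}0,\qquad \beta=\frac{2-p}{2(1+\alpha p)}.$$
For $p=1$ this is the exponent of [12]. Every $p>1$ lowers it, and at $p=2$ it vanishes. $\square$

**2.2.** To discuss sharpness, we specify the competing methods.

A *$k$-step procedure* works in $k$ rounds. For some constant $B\ge1$, in each round it names at most $Bn$ pairs $(i,t)$. It is then told $M_i(t)$ and those derivatives of $M_i$ at $t$, of order at most $B$, that exist. The pairs may depend on $\theta_n^*$, on independent randomization, and on the answers from earlier rounds. The output $T_n$ is any measurable function of this information. The procedure has no other access to the $M_i$.

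The estimators (1) and (3) are one-step procedures. So is any correction of (1) built from finitely many higher derivatives at $\theta_n^*$. The next theorem shows that no such procedure allows the second limit in $(A_5^*)$ to be replaced by a small constant bound.

**Theorem 2.** *Let $\epsilon>0$, let $0<r_n\to0$, and let $g_n$ be the Cauchy density with scale $r_n$. For every one-step procedure there are an array satisfying $(A_1)$–$(A_4)$ and a nonrandom $\theta_n^*$ such that, for large $n$,*
$$u_n\le r_n,\qquad \overline\tau_n(u_n)\to0,\qquad \sigma_n^{-1}u_n\tau_n^*(u_n)\le\epsilon,$$
*but $J_n(T_n-\theta)/\sqrt{I_n}$ does not converge in law to $\mathcal N(0,1)$.*

## 3. Applications to regression problems

Let $\theta$ be fixed and $X_i=f_i(\theta)+\varepsilon_i$, with independent identically distributed errors. Take $M_i(t)=f_i'(t)\psi(X_i-f_i(t))$. The choice $\psi(x)=x$ gives least squares, and a bounded $\psi$ gives a robust estimator. Put $F_n=\sum_if_i'(\theta)^2$.

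**Corollary 2.** *Let $f_i\in C^2(\Theta)$. Suppose that $f_i'$ and $f_i''$ are uniformly bounded near $\theta$, that the $f_i''$ are equicontinuous at $\theta$, and that $\liminf F_n/n>0$. Let $\psi'$ be bounded and continuous, with*
$$\mathbf E\psi(\varepsilon_1)=0,\qquad 0<\mathbf E\psi^2(\varepsilon_1)<\infty,\qquad \mathbf E\psi'(\varepsilon_1)\ne0.$$
*Then for fixed $g$ and every consistent $\theta_n^*$,*
$$\sqrt{F_n}\,(\widehat\theta_n-\theta)\Longrightarrow\mathcal N\big(0,\ \mathbf E\psi^2(\varepsilon_1)/(\mathbf E\psi'(\varepsilon_1))^2\big).$$

**Example 1.** Let $n$ be even and $f_i(t)=(-1)^it+b(t)$ with $b\in C^3$. This is a case of the partially linear model of [4], with the explicit estimator $\theta_n^*=n^{-1}\sum_i(-1)^iX_i$. Take $\psi=\arctan$, and let the errors be symmetric with $\mathbf P(|\varepsilon_1|>x)\sim1/(x\log^2x)$.

By the stable limit theorem, $(\log n)^2(\theta_n^*-\theta)$ has a Cauchy limit. Thus $\theta_n^*$ has no polynomial rate. If $b'(\theta)b''(\theta)\ne0$, then $S_n''(\theta)/n$ has a nonzero limit, and Taylor's formula shows that the error of (1) is of order $(\log n)^{-4}$. By Corollary 2, the estimator (3) is asymptotically normal at rate $n^{-1/2}$. $\square$

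## 4. Generalizations to a multidimensional parameter

**4.1.** Now $\theta$ and $M_i(t)$ lie in $\mathbb R^m$, with $m$ fixed. Let $M_i'$ be the Jacobian, $J_n=\mathbf ES_n'(\theta)$, $I_n=\operatorname{Cov}S_n(\theta)$ and $u_n=\|\theta_n^*-\theta\|$. Fix a real $s>1$ and put $q=\lceil s\rceil-1$. Unlike Theorem 1, this section is confined to Hölder classes and the $\sqrt n$ scale.

$(\mathbf B_1)$. The observations are independent. For some fixed $\rho>0$, the cube $\theta+[-\rho,\rho]^m$ lies in $\Theta$. On this cube, almost surely, $M_i\in C^q$ and
$$\|\nabla^jM_i\|\le L_i\quad(1\le j\le q),\qquad\|\nabla^qM_i(t)-\nabla^qM_i(t')\|\le L_i\|t-t'\|^{s-q}.$$
The random constants $L_i$ satisfy $\sum_i\mathbf EL_i^2=O(n)$.

$(\mathbf B_2)$. We have $\mathbf EM_i(\theta)=0$ and $I_n^{-1/2}S_n(\theta)\Longrightarrow\mathcal N(0,\mathrm{Id})$. The singular values of $I_n/n$ and $J_n/n$ are bounded away from $0$ and $\infty$.

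We denote these two conditions by $(B)$. The aim is the expansion
$$T_n-\theta=-J_n^{-1}S_n(\theta)+o_p(n^{-1/2}),\tag{5}$$
which implies
$$I_n^{-1/2}J_n(T_n-\theta)\Longrightarrow\mathcal N(0,\mathrm{Id}).\tag{6}$$

Choose a nonrandom radius $r_n$ and let $Q=\theta_n^*+[-2r_n,2r_n]^m$. For $\ell\ge0$, split $Q$ into cubic cells of side $h_\ell=2^{1-\ell}r_n$. On each cell, let $P_\ell f$ be the polynomial of degree at most $q$ in each variable that agrees with $f$ at the nodes $\theta_n^*+(h_\ell/q)\mathbb Z^m$. Put $\Delta_\ell=P_\ell-P_{\ell-1}$ and
$$\Lambda=\lceil m^{-1}\log_2n\rceil,\qquad W_n=\sum_{\ell=1}^\Lambda2^{(m/2-s)\ell},\qquad N_\ell=\lceil n2^{-(m/2+s)\ell}/W_n\rceil .$$
Thus $W_n$ is of order $1$, $\log n$ or $n^{1/2-s/m}$ according as $m<2s$, $m=2s$ or $m>2s$.

Draw independent uniform indices $i(\ell,j)\in\{1,\dots,n\}$, independently of the sample and of $\theta_n^*$. Set
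$$\widehat S=P_0S_n+\sum_{\ell=1}^\Lambda\frac n{N_\ell}\sum_{j=1}^{N_\ell}\Delta_\ell M_{i(\ell,j)}.$$
This requires $O(n+\sum_\ell N_\ell2^{m\ell})=O(n)$ evaluations, all chosen in advance. The constant is exponential in $m$. Finally, put
$$t_0=\theta_n^*,\qquad t_{j+1}=t_j-S_n'(\theta_n^*)^{-1}\widehat S(t_j),\qquad\overline\theta_n=t_{\lceil\log_2n\rceil}.\tag{7}$$
The recursion uses only stored numbers, so it belongs to the final computation of a one-step procedure. Its first term $t_1$ is the classical estimator (1).

**Theorem 3.** *Let $(B)$ hold. Suppose that $u_n\xrightarrow{p}0$, $\mathbf P(u_n\le r_n)\to1$, $r_n\le\rho/3$ and $\sqrt n\,r_n\to\infty$. The initial estimator may be randomized. Then $\overline\theta_n$ is defined with probability tending to $1$, and*
$$\overline\theta_n-\theta=-J_n^{-1}S_n(\theta)+O_p(r_n^sW_n/\sqrt n)+o_p(n^{-1/2}).$$
*If $m<2s$, the $O_p$ term can be omitted. In that case a constant radius gives (5) for every consistent $\theta_n^*$.*

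**4.2.** For $k\ge1$ put $s_k=s+s^2+\dots+s^k$ and
$$\varkappa_n=\begin{cases}r_n^m\log n,&\text{if }k=1,\ m=2s\text{ and }s\text{ is an integer},\\ r_n^m\log^2n,&\text{if }k=1,\ m=2s\text{ and }s\text{ is not an integer},\\ r_n^{s^k}\,n^{1/2-s_k/m},&\text{in all other cases}.\end{cases}$$

**Theorem 4.** *Let $0<r_n\to0$.*

*(a) If $\varkappa_n\to0$, there is a $k$-step procedure that satisfies (5) for every array obeying $(B)$ and every initial estimator with $\mathbf P(u_n\le r_n)\to1$.*

*(b) If $\varkappa_n\not\to0$, every $k$-step procedure fails (6) for some array obeying $(B)$ and some nonrandom initial estimator with $u_n\le r_n$.*

*Remark 2.* Take Lipschitz derivatives, that is, $s=2$. Newton's step needs $r_n=o(n^{-1/4})$. The exact requirement for one step is as follows.

| Dimension | Necessary and sufficient condition |
|---|---|
| $m\le3$ | $r_n=o(1)$ |
| $m=4$ | $r_n=o((\log n)^{-1/4})$ |
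| $m\ge5$ | $r_n=o(n^{1/m-1/4})$ |

Two steps need no rate exactly when $m\le12$, and three steps exactly when $m\le28$. In every dimension, a number of steps independent of $n$ removes the rate condition. $\square$

## 5. Proofs

**5.1.** We begin with Theorem 1. The first lemma is taken from [16] and [12, Lemma 1]; we include a proof.

**Lemma 1.** *Let $\alpha_n(\delta)\in[0,\infty]$ be nondecreasing random functions, and let $\beta_n(\delta)=\mathbf E\alpha_n(\delta)$. If $\eta_n\ge0$ are random and $\beta_n(\eta_n)\xrightarrow{p}0$, then $\alpha_n(\eta_n)\xrightarrow{p}0$.*

*Proof.* Fix $a>0$. By monotone convergence, the supremum of $\alpha_n$ over the interval $\{\delta:\beta_n(\delta)\le a\}$ has mean at most $a$. Hence $\mathbf P(\alpha_n(\eta_n)>\epsilon)\le a/\epsilon+\mathbf P(\beta_n(\eta_n)>a)$. Let $n\to\infty$ and then $a\to0$. $\square$

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n$ be independent with a density $g$ such that $g\ge1/w$ on $[0,V]$. Let $f_i$ be nonrandom measurable functions with $|f_i|\le c_i$ on $[0,V]$. Put*
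$$Y(v)=\sum_i\Big(\frac{f_i(\zeta_i)}{g(\zeta_i)}\mathbf 1\{0<\zeta_i\le v\}-\int_0^vf_i(x)\,dx\Big).$$
*Then for every $y>0$,*
$$\mathbf E\sup_{v\le V}|Y(v)|\le y\,(2K+4\sqrt K),\qquad K=\frac Vy\sum_ic_i\min\Big\{1,\frac{wc_i}y\Big\}.$$

*Proof.* The supremum of the absolute value of the $i$th summand has mean at most $2Vc_i$. So the indices with $wc_i>y$ contribute at most $2yK$.

The remaining summands are independent and centered. Symmetrize them with random signs, at the cost of a factor $2$. Given the $\zeta_i$, arrange the terms in increasing order of $\zeta_i$. The symmetrized process then runs through the partial sums of independent centered variables. By Doob's $L^2$ inequality and Jensen's inequality, these indices contribute at most
$$4\Big(\sum_{wc_i\le y}\int_0^V\frac{f_i^2}g\Big)^{1/2}\le4\Big(Vw\sum_{wc_i\le y}c_i^2\Big)^{1/2}\le4y\sqrt K.\qquad\square$$

*Proof of Theorem 1.* Put
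$$Z_n=-S_n(\theta)/J_n,\qquad b_n=2|Z_n|+\sigma_n,\qquad d_n=\max\{u_n,b_n\},\qquad H=[\theta-d_n,\theta+d_n].$$

*Step 1: the local root.* By $(A_3)$, $b_n=O_p(\sigma_n)$. Conditions $(A_4)$ and $(A_5^*)$ then give $\overline\tau_n(d_n)\xrightarrow{p}0$. By Lemma 1,
$$\frac1{|J_n|}\sum_i\tau_i(d_n)\xrightarrow{p}0.\tag{8}$$
Hence $H\subset\Theta$ with probability tending to $1$, and
$$\eta_n:=\sup_{t\in H}|S_n'(t)/J_n-1|\xrightarrow{p}0.$$
We work on the event $\{H\subset\Theta,\ \eta_n\le1/3\}$, on which (3) is defined. There $S_n/J_n$ increases on $H$ with slope at least $2/3$, and it equals $-Z_n$ at $\theta$. It therefore has a unique zero $\widetilde\theta\in H$, and
$$|\widetilde\theta-\theta|\le\tfrac32|Z_n|,\qquad|\widetilde\theta-\theta-Z_n|\le\eta_n|\widetilde\theta-\theta|=o_p(\sigma_n).\tag{9}$$

By monotonicity, $D_n$ has the sign of $\widetilde\theta-\theta_n^*$. Thus $\widetilde\theta=\theta_n^*+e_n\widetilde v$ with $\widetilde v\ge0$. Fix $\epsilon\in(0,1)$ and let $V=\widetilde v+\epsilon\sigma_n$. Both ends of the segment $\{\theta_n^*+e_nv:0\le v\le V\}$ lie in $H$, so $V\le2d_n$. On $[0,V]$ the function
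$$G(v)=\frac1{S_n'(\theta_n^*)}\int_0^vS_n'(\theta_n^*+e_nx)\,dx$$
has slope at least $1/2$, and $G(\widetilde v)=|D_n|$.

*Step 2: the randomization error.* Condition on the sample and apply Lemma 2 with
$$\zeta_i=e_n\xi_i,\qquad f_i(x)=M_i'(\theta_n^*+e_nx)-M_i'(\theta_n^*),$$
$$c_i=2\tau_i(d_n),\qquad w=w_n(d_n),\qquad y=\sqrt{I_n}.$$
The $\zeta_i$ have density $g_n$ because $g_n$ is even. For $v\le V$ we have
$$v+R_n(v)-G(v)=Y(v)/S_n'(\theta_n^*).$$
Also $K\le8\alpha_n(d_n)$, where
$$\alpha_n(\delta)=\frac\delta{\sqrt{I_n}}\sum_i\tau_i(\delta)\min\Big\{1,\frac{w_n(\delta)\tau_i(\delta)}{\sqrt{I_n}}\Big\}.$$
This function is nondecreasing and has mean $\sigma_n^{-1}\delta\tau_n^*(\delta)$. Lemma 1 and $(A_5^*)$ give $\alpha_n(u_n)\xrightarrow{p}0$. By (8),
$$\alpha_n(b_n)\le\frac{b_n}{\sigma_n}\cdot\frac1{|J_n|}\sum_i\tau_i(d_n)\xrightarrow{p}0.$$
Hence $K\xrightarrow{p}0$. The conditional Markov inequality and $|S_n'(\theta_n^*)|\ge\frac23|J_n|$ now yield
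$$\sup_{v\le V}|v+R_n(v)-G(v)|=o_p(\sigma_n).$$

*Step 3: the first crossing.* With probability tending to $1$, the last supremum is less than $\epsilon\sigma_n/2$. Then $v+R_n(v)<|D_n|$ for $0\le v\le\widetilde v-\epsilon\sigma_n$, whereas $V+R_n(V)>|D_n|$. Hence $|\widehat\theta_n-\widetilde\theta|\le\epsilon\sigma_n$. Since $\epsilon$ is arbitrary, (9) gives (2).

Finally, $(A_5)$ implies $(A_5^*)$. Indeed, $\tau_n^*\le\overline\tau_n$ and
$$\overline\tau_n(u_n)\le\overline\tau_n(\sigma_n)+\sigma_n^{-1}u_n\overline\tau_n(u_n),$$
where $\overline\tau_n(\sigma_n)\to0$ by $(A_4)$. $\square$

*Proof of Corollary 1.* Consistency and $(A_4)$ give $\overline\tau_n(u_n)\xrightarrow{p}0$. On $\{u_n\le\delta_0\}$,
$$\sigma_n^{-1}u_n\tau_n^*(u_n)\le\frac{u_n}{g(2\delta_0)I_n}\sum_i\mathbf E\tau_i^2(\delta_0)=O(u_n).\qquad\square$$

*Proof of Corollary 2.* We have
$$M_i'(t)=f_i''(t)\psi(X_i-f_i(t))-f_i'(t)^2\psi'(X_i-f_i(t)).$$
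Thus $I_n=F_n\mathbf E\psi^2(\varepsilon_1)$ and $J_n=-F_n\mathbf E\psi'(\varepsilon_1)$, both of exact order $n$. The inequality of Chebyshev and the theorem of Lindeberg give $(A_3)$. For small $\delta$, uniformly in $i$,
$$\tau_i(\delta)\le\omega(\delta)(1+|\psi(\varepsilon_i)|)+C\sup_{|x|\le C\delta}|\psi'(\varepsilon_i+x)-\psi'(\varepsilon_i)|,$$
where $\omega(\delta)\to0$ as $\delta\to0$. By dominated convergence, the right side tends to $0$ in $L^2$. This gives $(A_4)$ and (4), so Corollary 1 applies. $\square$

**5.2.** We next prove Theorem 3 and Theorem 4(a). Constants $C$ do not depend on $n$. We work on $\{u_n\le r_n\}$, where $Q$ lies in the cube of $(B_1)$. Write $\operatorname{Lip}$ for the Lipschitz constant on $Q$, and $\mathbf E^*$ for expectation given the sample and $\theta_n^*$. Put $\overline L=(n^{-1}\sum_iL_i^2)^{1/2}=O_p(1)$.

The function $P_\ell f$ is continuous, since its restriction to a face of a cell depends only on the nodes of that face. On a cell, it is bounded by $C$ times its largest nodal value, and its gradient by $C/h_\ell$ times that value. On each cell, subtract from $M_i$ a Taylor polynomial of degree $q$, which $P_\ell$ reproduces. This gives the standard bounds
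$$\sup_Q\|M_i-P_\ell M_i\|\le CL_ih_\ell^s,\qquad\operatorname{Lip}(M_i-P_\ell M_i)\le CL_ih_\ell^{s-1}.\tag{10}$$
The same bounds hold for $\Delta_\ell M_i$.

**Lemma 3.** *Under the assumptions of Theorem 3, there is $c>0$ such that*
$$\operatorname{Lip}(\widehat S-S_n)=O_p(n^{1-c}),\qquad \widehat S(\theta)-S_n(\theta)=O_p(\sqrt n\,r_n^sW_n).$$
*If $m<2s$, the second quantity is $o_p(\sqrt n)$.*

*Proof.* Write
$$\widehat S-S_n=(P_\Lambda S_n-S_n)+\sum_{\ell=1}^\Lambda Y_\ell,\qquad Y_\ell=\frac n{N_\ell}\sum_j\Delta_\ell M_{i(\ell,j)}-\Delta_\ell S_n .$$
By (10), the first term is at most $Cn\overline Lr_n^sn^{-s/m}\le C\sqrt n\,\overline Lr_n^sW_n$. Its Lipschitz constant is at most $C\overline Ln^{1-(s-1)/m}$.

The $Y_\ell$ are conditionally independent and centered. For every $t\in Q$,
$$\mathbf E^*\|Y_\ell(t)\|^2\le Cn^2\overline L^2h_\ell^{2s}/N_\ell .\tag{11}$$
Since $\sum_\ell h_\ell^{2s}/N_\ell\le Cr_n^{2s}W_n^2/n$, the bound at $\theta$ follows.

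Let $m<2s$, and fix $0<\gamma<\min\{2,s-m/2\}$. The point $\theta_n^*$ is a node at every level, so $\Delta_\ell M_i(\theta_n^*)=0$. By (10),
$$\|\Delta_\ell M_i(\theta)\|^2\le CL_i^2h_\ell^{2s-2}\min\{h_\ell,u_n\}^2\le CL_i^2h_\ell^{2s-\gamma}u_n^\gamma.$$
Consequently,
$$\mathbf E^*\Big\|\sum_\ell Y_\ell(\theta)\Big\|^2\le Cn\overline L^2u_n^\gamma\sum_\ell2^{(m/2-s+\gamma)\ell}=o_p(n).$$
The term $P_\Lambda S_n-S_n$ is $O_p(n^{1-s/m})=o_p(\sqrt n)$. This proves the last assertion.

For the Lipschitz bound, note that $Y_\ell=P_\ell Y_\ell$ is determined by its values at no more than $C2^{m\ell}$ nodes. We can bound $\operatorname{Lip}Y_\ell$ either directly by (10), or by summing (11) over the nodes. Hence
$$\mathbf E^*\operatorname{Lip}Y_\ell\le Cn\overline Lh_\ell^{s-1}\min\{1,(2^{m\ell}/N_\ell)^{1/2}\}.$$
Since $W_n\le C\sqrt n$, we have $2^{m\ell}/N_\ell\le C2^{(3m/2+s)\ell}n^{-1/2}$. Use $\min\{1,\sqrt x\}\le x^a$, with $0<a\le1/2$ so small that $a(3m/2+s)<s-1$. The sum over $\ell$ is then at most $C\overline Ln^{1-a/2}$. $\square$

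**Lemma 4.** *Under the assumptions of Theorem 3, let $\widetilde S$ be a random function on $Q$ with $\operatorname{Lip}(\widetilde S-S_n)=o_p(n)$ and $\widetilde S(\theta)=o_p(nr_n)$. Then the recursion (7), run with $\widetilde S$, stays in $Q$ with probability tending to $1$. Its last point $T_n$ satisfies*
$$T_n-\theta=-J_n^{-1}\widetilde S(\theta)+o_p(\|\widetilde S(\theta)\|/n)+O_p(1/n).$$

*Proof.* By $(B_1)$, $S_n'(\theta)-J_n=O_p(\sqrt n)$ and
$$\|S_n'(t)-S_n'(\theta)\|\le Cn\overline L\|t-\theta\|^{\min\{1,s-1\}}.$$
Thus $A=S_n'(\theta_n^*)$ satisfies $A^{-1}=J_n^{-1}+o_p(1/n)$.

Put $z=-A^{-1}\widetilde S(\theta)$ and $\delta_n=\max\{u_n,2\|z\|\}$. Then $\delta_n\xrightarrow{p}0$, and $\delta_n\le r_n$ with probability tending to $1$. In that case the ball of radius $\delta_n$ about $\theta$ lies in $Q$. There is $\eta_n=o_p(1)$ such that, for all $\|x\|\le\delta_n$,
$$\|x-A^{-1}\widetilde S(\theta+x)-z\|=\|A^{-1}(Ax-\widetilde S(\theta+x)+\widetilde S(\theta))\|\le\eta_n\|x\|.$$
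If $\eta_n\le1/2$, the points $x_j=t_j-\theta$ remain in the ball $\|x\|\le\delta_n$, and
$$\|x_{j+1}-z\|\le\tfrac12\|x_j-z\|+\eta_n\|z\|.$$
After $\lceil\log_2n\rceil$ steps, $\|x_j-z\|\le2r_n/n+2\eta_n\|z\|$. $\square$

*Proof of Theorem 3.* We have $S_n(\theta)=O_p(\sqrt n)$ and $W_n=o(\sqrt n)$. Lemma 3 therefore gives $\widehat S(\theta)=o_p(nr_n)$. Apply Lemma 4 with $\widetilde S=\widehat S$, and substitute the bounds of Lemma 3. $\square$

*Proof of Theorem 4(a).* There are three cases.

*Case 1: $m>2s$.* Let $\omega_n\to\infty$ with $\omega_n\le\log n$. Define
$$r^{(0)}=\max\{r_n,\omega_nn^{-1/2}\},\qquad r^{(j)}=\omega_n\max\{(r^{(j-1)}n^{-1/m})^s,\ n^{-1/2}\}.$$
In round $j$, apply (7) to the preceding estimator with radius $r^{(j-1)}$ and fresh randomization. By Theorem 3, the new error is at most $r^{(j)}$ with probability tending to $1$. Induction gives
$$r^{(j)}\le\omega_n^{C}\max\{r_n^{s^j}n^{-s_j/m},\ n^{-1/2}\}\qquad(1\le j\le k).$$
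Hence the $O_p$ term in round $k$, multiplied by $\sqrt n$, is $O_p(\omega_n^C\max\{\varkappa_n,n^{-(s-1)/2}\})$. This tends to $0$ if $\omega_n$ grows slowly enough.

In the remaining cases $m\le2s$. We may assume $r_n\ge n^{-1/4}$, since enlarging $r_n$ in this way preserves $\varkappa_n\to0$. Theorem 3 gives
$$\overline\theta_n-\theta=O_p(n^{-1/2}\log n).\tag{12}$$

*Case 2: $m\le2s$, apart from Case 3.* If $k\ge2$, a second round with radius $n^{-1/4}$ gives (5). If $k=1$, then $r_n^sW_n\to0$ and Theorem 3 gives (5) directly.

*Case 3: $k=1$, $m=2s$, and $s$ is an integer.* Fix a smooth function $\varphi$ supported in the open unit ball and equal to $1$ on $\{\|x\|\le1/2\}$. Let $U$ be the ball of radius $4r_n$ about $\theta_n^*$. Let $p_i$ be the Taylor polynomial of $M_i$ of degree $s-1$ at $\theta_n^*$, and put
$$f_i(x)=\varphi\big((x-\theta_n^*)/(4r_n)\big)\,(M_i(x)-p_i(x)).$$
Then $f_i$ is supported in $U$. By the theorem of Rademacher and the rule of Leibniz, $\nabla^sf_i$ exists almost everywhere and $\|\nabla^sf_i\|\le CL_i$. Sobolev's representation reads
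$$f_i(t)=\int_Uk_i(t,x)\,dx,\qquad k_i(t,x)=\frac{(-1)^s}{(s-1)!\,|\mathbb S^{m-1}|}\,\frac{\nabla^sf_i(x)[x-t,\dots,x-t]}{\|x-t\|^m}.$$
For smooth functions it follows by averaging Taylor's formula over the rays from $t$, and in general by mollification.

In the same round as the evaluations for $\widehat S$, query each $M_i$ at an independent uniform point $y_i\in U$. With $h=r_nn^{-1/m}$, put
$$\check S(t)=\sum_i\big(p_i(t)+|U|\,k_i(t,y_i)\mathbf 1\{\|y_i-t\|>h\}\big).$$
Let $\|t-\theta_n^*\|\le2r_n$, so that $M_i(t)=p_i(t)+f_i(t)$. We have $\|k_i(t,x)\|\le CL_i\|x-t\|^{-m/2}$. As an estimate of $S_n(t)$, the quantity $\check S(t)$ therefore has conditional bias at most
$$Cn\overline Lh^s=C\overline L\sqrt n\,r_n^s=o_p(\sqrt n).$$
Its conditional variance is at most
$$Cn\overline L^2r_n^m\int_{h<\|x\|\le6r_n}\|x\|^{-m}dx\le Cn\overline L^2r_n^m\log n=o_p(n).$$
The estimator $\overline\theta_n$ does not depend on the $y_i$. By (12), it lies within $2r_n$ of $\theta_n^*$ with probability tending to $1$. Hence $(\check S-S_n)(\overline\theta_n)=o_p(\sqrt n)$.

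Set $\widetilde S(t)=\widehat S(t)+\check S(\overline\theta_n)-\widehat S(\overline\theta_n)$. By Lemma 3 and (12),
$$\|\widetilde S(\theta)-S_n(\theta)\|\le\|(\check S-S_n)(\overline\theta_n)\|+\operatorname{Lip}(\widehat S-S_n)\,\|\overline\theta_n-\theta\|=o_p(\sqrt n).$$
Lemma 4, applied to $\widetilde S$, gives (5). No further evaluations are used. $\square$

**5.3.** We finish with the lower bounds. Let $\operatorname{aff}(\mathbf P,\mathbf Q)=\int\sqrt{d\mathbf P\,d\mathbf Q}$ be the Hellinger affinity. It is multiplicative over product measures and does not decrease under measurable maps. It is at least one minus the total variation distance.

**Lemma 5.** *Suppose that statistics $Y_n$ converge in law to $\mathcal N(0,1)$ under $\mathbf P_n$ and to $\mathcal N(b,1)$ under $\mathbf Q_n$. Then $\limsup\operatorname{aff}(\mathbf P_n,\mathbf Q_n)\le e^{-b^2/8}$.*

*Proof.* For positive $f$, the Cauchy–Schwarz inequality gives
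$$\operatorname{aff}(\mathbf P_n,\mathbf Q_n)^2\le\mathbf E_{\mathbf P_n}f(Y_n)\cdot\mathbf E_{\mathbf Q_n}[1/f(Y_n)].$$
Take $f(y)=e^{by/2}$, clipped to $[1/R,R]$. Let $n\to\infty$ and then $R\to\infty$. The right side tends to $e^{-b^2/4}$. $\square$

In each construction below, $\Theta$ is the whole space, $\theta_n^*=0$, and $X_i$ is the random function $M_i$ itself. We build two arrays and show that the procedure cannot be asymptotically normal on both. It suffices to do so along a subsequence. The function $\varphi$ is as in §5.2, and $\mathbf e$ is the first coordinate vector.

*Proof of Theorem 2.* Put $h=r_n/(4B)$ and $a_n=r_n^{-2}$. For $|z|\le r_n/2$ and a small constant $c>0$, let
$$M_i(t)=a_n(t-z)-\varepsilon_i-c\eta_i\big(1-\varphi((t-z)/h)\big).$$
Here $\eta_i\sim\mathcal N(0,1)$ and $\varepsilon_i\sim\mathcal N(\mu/\sqrt n,1)$ are all independent. The two arrays correspond to $\mu=0$ and $\mu=1$.

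For large $n$, the point $\theta=z+\mu/(a_n\sqrt n)$ lies within $h/2$ of $z$. Thus $M_i(\theta)\sim\mathcal N(0,1)$, $I_n=n$, $J_n=na_n$ and $u_n\le r_n$. For all $\delta$ we have $\tau_i(\delta)\le Cc|\eta_i|/h$, so $\sup_\delta\overline\tau_n(\delta)\to0$. Conditions $(A_1)$–$(A_4)$ follow. Since $w_n(u_n)\le5\pi r_n$,
$$\sigma_n^{-1}u_n\tau_n^*(u_n)\le Cc^2r_n^2/h^2\le\epsilon$$
if $c$ is small enough.

Let $N$ be the number of indices $i$ that are queried within distance $h$ of $z$. Averaged over a uniform $z$, the mean of $N$ is at most $Bn\cdot2h/r_n=n/2$. Fix $z$ with $\mathbf EN\le n/2$.

The answers depend only on $(\varepsilon_i,\eta_i)$ for these $N$ indices, and on $\varepsilon_i+c\eta_i$ for the others. Two normal laws with variance $v$ and means differing by $x$ have affinity $e^{-x^2/(8v)}$. Condition on the randomization and apply Jensen's inequality. The affinity of the two laws of $T_n$ is at least
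$$\mathbf E\exp\Big\{-\frac1{8n}\Big(N+\frac{n-N}{1+c^2}\Big)\Big\}\ge\exp\Big\{-\frac1{16}\Big(1+\frac1{1+c^2}\Big)\Big\}>e^{-1/8}.$$
Asymptotic normality on both arrays would give $a_n\sqrt n(T_n-z)\Longrightarrow\mathcal N(\mu,1)$. This contradicts Lemma 5. $\square$

*Proof of Theorem 4(b).* Pass to a subsequence along which $\varkappa_n\ge c>0$.

*Case 1: $(k,m)\ne(1,2s)$.* Since $r_n\to0$, necessarily $m>2s_k$. Fix a small $a>0$ and define
$$\rho_0=r_n/2,\qquad h_j=a\rho_jn^{-1/m},\qquad\rho_{j+1}=h_j^s.$$
Then $\sqrt n\rho_k\ge b:=c2^{-s^k}a^{s_k}$. For $0\le j<k$, let $v_j$ be independent and uniform in the balls $\{\|v\|\le\rho_j\}$. Let $v_k=\mu bn^{-1/2}\mathbf e$ with $\mu\in\{0,1\}$. Put $z_j=v_0+\dots+v_j$ and
$$F_0(t)=t-z_0,\qquad F_j(t)=F_{j-1}(t)-v_j\varphi\big((t-z_{j-1})/h_{j-1}\big).$$
Take $M_i=F_k-\varepsilon_i$, with independent standard normal vectors $\varepsilon_i$.

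For large $n$ we have $\rho_j+h_j<h_{j-1}/2$. Each perturbation is therefore supported where the preceding one is constant. It follows that $F_k(t)=t-z_k$ near $z_k$. It also follows that $F_k=F_{j-1}$ outside the ball $U_j$ of radius $h_{j-1}$ about $z_{j-1}$.

Since $\|v_j\|\le h_{j-1}^s$, the constants $L_i$ are bounded. For any fixed values of the $v_j$, condition $(B)$ holds with $\theta=z_k$ and $I_n=J_n=n\,\mathrm{Id}$. Also $\|\theta\|\le r_n$.

Consider an auxiliary run of the procedure in which round $j$ is answered from $F_{j-1}-\varepsilon_i$. This run does not involve $v_k$. Its queries in round $j$ are independent of $v_{j-1}$ and may depend only on the earlier $v$'s. The probability that one of them falls in $U_j$ is thus at most
$$Bn(h_{j-1}/\rho_{j-1})^m=Ba^m.$$
Fix $v_0,\dots,v_{k-1}$ so that this happens in some round with probability at most $kBa^m$. Outside that event, induction on the rounds shows that the real run equals the auxiliary run for both values of $\mu$. The two laws of $T_n$ therefore have affinity at least $1-kBa^m$.

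If (6) held on both arrays, Lemma 5 applied to $\sqrt n\,\mathbf e^\top(T_n-z_{k-1})$ would give $1-kBa^m\le e^{-b^2/8}$. This is false for small $a$, because $b^2\asymp a^{2s_k}$ and $m>2s_k$.

*Case 2: $k=1$ and $m=2s$.* Put
$$d=\frac{r_n}{2\sqrt m},\qquad\Lambda=\Big\lfloor\frac{\log_4n}{4s}\Big\rfloor,\qquad h_\ell=4^{-\ell}d\quad(1\le\ell\le\Lambda).$$
Then $d\ge c'(\log n)^{-2/m}$ for some $c'>0$, and $h_\ell\ge dn^{-1/(4s)}$. For $z\in[0,d]^m$, define functions $\Phi_\lambda$ and $\chi_\lambda$ as follows.

- If $s$ is an integer, $\lambda$ runs over the levels $\ell$. Set $\Phi_\ell(t)=\varphi((t-z)/h_\ell)$ and $\chi_\ell=1$.
- Otherwise, $\lambda$ runs over the cubes of side $h_\ell$ that partition $[0,d]^m$, for all $\ell\le\Lambda$. On the unit cube take the Haar function $\chi(x)=\operatorname{sign}(1/2-x_1)$. Take also $\Phi\in C_c^\infty((0,1)^m)$ with $\chi\Phi\ge0$ and $\int\chi\Phi=1$. Let $\chi_\lambda$ and $\Phi_\lambda$ be their copies on $\lambda$, with unchanged heights and equal to $0$ elsewhere.

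Write $h_\lambda$ for the scale of $\lambda$, and let
$$M_i(t)=t-z-\varepsilon_i-\mathbf e\sum_\lambda\eta_{i\lambda}h_\lambda^s\Phi_\lambda(t).$$
In the first array, the $\varepsilon_i$ are standard normal vectors and the $\eta_{i\lambda}$ have density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. All these variables are independent. In the second array, $\varepsilon_i$ is shifted by $An^{-1/2}\mathbf e$, where $A$ is a constant chosen below. The vector $\eta_i=(\eta_{i\lambda})_\lambda$ is shifted by $\mu$, where
$$\mu_\lambda=\frac{\chi_\lambda(z)}{\sqrt n\,\Lambda h_\lambda^s},\qquad\|\mu\|^2\le d^{-m}n^{-1/2}\to0 .$$

*Smoothness.* The constants $L_i$ are bounded in both arrays. For integer $s$, the derivatives of the $\Phi_\ell$ have disjoint supports. For noninteger $s$, an increment of $\nabla^qM_i$ over distance $\delta$ is at most
$$C\sum_\ell\min\{h_\ell^{s-q},\ \delta h_\ell^{s-q-1}\}\le C\delta^{s-q},$$
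because $0<s-q<1$.

*Choice of $z$.* Consider the vectors $(h_\lambda^s\partial^\beta\Phi_\lambda(t))_\lambda$, where $|\beta|\le B$ and $t$ is a point queried for the index $i$. Let $\Pi_i$ be the orthogonal projection onto their span. The answers depend only on the $\varepsilon_i$ and the $\Pi_i\eta_i$. We claim that for uniform $z$,
$$\mathbf E_z\sum_i\|\Pi_i\mu\|^2\le C/\varkappa_n.\tag{13}$$

For integer $s$, the range of $\Pi_i$ involves the coordinate $\ell$ only if $i$ is queried within $h_\ell$ of $z$. The mean number of such $i$ is at most $Bn(2h_\ell/d)^m$. As $m=2s$, the left side of (13) is at most $2^mB/(d^m\Lambda)$.

For noninteger $s$, the $\Pi_i$ do not depend on $z$. The Haar functions satisfy $\mathbf E_z\chi_\lambda(z)\chi_{\lambda'}(z)=(h_\lambda/d)^m\mathbf 1\{\lambda=\lambda'\}$. Hence the left side of (13) equals
$$\frac{\sum_i\operatorname{rank}\Pi_i}{nd^m\Lambda^2}\le\frac C{d^m\Lambda^2}.$$
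This proves (13).

The function $b_n(z)=\Lambda^{-1}\sum_\lambda\chi_\lambda(z)\Phi_\lambda(z)$ is nonnegative, uniformly bounded, and has mean $1$. So $b_n(z)\ge1/2$ with probability bounded away from $0$. By (13) and Markov's inequality, we can fix $z$ such that
$$b_n(z)\ge\tfrac12,\qquad\mathbf E\sum_i\|\Pi_i\mu\|^2\le C_1.$$
Here the expectation is over the randomization of the procedure, and $C_1$ does not depend on $A$. Along a further subsequence, $b_n(z)\to b\ge1/2$.

*The parameters.* In the first array $\theta=z$. In the second,
$$\mathbf EM_i(t)=t-z-n^{-1/2}\mathbf e\Big(A+\Lambda^{-1}\sum_\lambda\chi_\lambda(z)\Phi_\lambda(t)\Big).$$
The bracket is bounded and has Lipschitz constant $O(1/h_\Lambda)=o(\sqrt n)$. By the contraction principle, $\mathbf EM_i$ has a unique zero
$$\theta=z+(A+b+o(1))\,n^{-1/2}\mathbf e.$$
In both arrays, $\|\theta\|\le r_n$ for large $n$ and $J_n/n\to\mathrm{Id}$. The $\eta$-terms contribute $O(r_n^{2s})$ to the variance of $M_i(\theta)$. Hence $I_n/n\to\mathrm{Id}$ and $(B_2)$ holds.

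*The affinity.* We have $\int((\sqrt p)')^2=\pi^2/4$. So the affinity of $p$ and its shift by $x$ is at least $1-\pi^2x^2/8$, which is at least $e^{-2x^2}$ for small $x$.

The identity $\Pi_i(\eta_i+\mu)=\Pi_i(\eta_i+\Pi_i\mu)$ shows that the two laws of $\Pi_i\eta_i$ are images of product laws that differ by the shift $\Pi_i\mu$. As $\|\mu\|\to0$, their affinity is at least $\exp(-2\|\Pi_i\mu\|^2)$ for large $n$. By Jensen's inequality, the two laws of $T_n$ have affinity at least $\exp(-A^2/8-2C_1)$.

If (6) held on both arrays, Lemma 5 applied to $\sqrt n\,\mathbf e^\top(T_n-z)$ would give
$$A^2/8+2C_1\ge(A+b)^2/8\ge(A^2+A)/8.$$
This fails for $A>16C_1$. $\square$

## References

1. Bakhvalov N.S. On the approximate calculation of multiple integrals (1959). English translation: J. Complexity, 2015, 31, 502–516.
2. Bickel P.J. One-step Huber estimates in the linear model. J. Amer. Statist. Assoc., 1975, 70, 428–434.
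3. Brânzei S., Li J. The query complexity of local search and Brouwer in rounds. arXiv:2101.00061.
4. Ermolenko K.V., Sakhanenko A.I. Explicit asymptotically normal estimators of an unknown parameter in partially linear regression (in Russian). Sib. Electron. Math. Rep., 2013, 10, 719–726.
5. Fisher R.A. Theory of statistical estimation. Proc. Camb. Phil. Soc., 1925, 22, 700–725.
6. Frostig R., Ge R., Kakade S.M., Sidford A. Competing with the empirical risk minimizer in a single pass. arXiv:1412.6606.
7. Hall P., Yatchew A. Nonparametric estimation when data on derivatives are available. Ann. Statist., 2007, 35, 300–323.
8. Heinrich S. Monte Carlo approximation of weakly singular integral operators. J. Complexity, 2006, 22, 192–219.
9. Heinrich S., Sindambiwe E. Monte Carlo complexity of parametric integration. J. Complexity, 1999, 15, 317–341.
10. Kutoyants Yu.A., Motrunich A. On multi-step MLE-process for Markov sequences. arXiv:1601.08174.
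11. Le Cam L. On the asymptotic theory of estimation and testing hypotheses. Proc. Third Berkeley Symp. Math. Statist. Probab., 1956.
12. Linke Yu.Yu. Asymptotic properties of one-step M-estimators based on nonidentically distributed observations. arXiv:1503.03393.
13. Linke Yu.Yu. Refinement of Fisher's one-step estimators in the case of slowly converging initial estimators. Theory Probab. Appl., 2016, 60, 88–102.
14. Linke Yu.Yu. Asymptotic normality of one-step M-estimators based on non-identically distributed observations. Statist. Probab. Lett., 2017, 129, 216–221.
15. Linke Yu.Yu. Asymptotic properties of one-step M-estimators. Comm. Statist. Theory Methods, 2019, 48, 4096–4118.
16. Linke Yu.Yu., Sakhanenko A.I. Conditions of asymptotic normality of one-step M-estimators. J. Math. Sci., 2018, 230, 95–111.
17. Loginov T., Dvinskikh D., Tupitsa N., Osmanov O., Dorn Yu., Gasnikov A. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
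18. Robinson P.M. The stochastic difference between econometric statistics. Econometrica, 1988, 56, 531–548.
19. Sharifnassab A., Salehkaleybar S., Golestani S.J. Order optimal one-shot distributed learning. NeurIPS, 2019. arXiv:1911.00731.
20. Shen Z., Ribeiro A., Hassani H., Qian H., Mi C. Hessian aided policy gradient. ICML, 2019.
21. Su M., Wang R. Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.
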